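# Integral control of a steered vehicle: three limits of linear feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ling and Sarlette showed that a one-state integral controller locally stabilizes the circular motion of a planar vehicle whose unknown velocity is misaligned by less than $\pi/2$. This paper determines how far that local result can be improved by linear time-invariant integral controllers of any finite order, fed by the body-frame position relative to the circle center. First, one controller can handle a compact set of velocities if and only if this set neither contains nor encloses the origin. Second, for known speed, reference turning rate $\omega_0$ and misalignment up to $\alpha<\pi$, the supremum of the worst-case local decay rates is exactly $\frac{\omega_0}{2}\cot\frac{\alpha}{2}$. Third, when the speed is only known up to a large factor $\kappa$, this supremum is of order $\kappa^{-1/4}$ for fixed $\alpha<\pi/2$, and of order $\kappa^{-1}$ for fixed $\alpha\in[\pi/2,\pi)$.

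## 1 Introduction

Under steering control, a vehicle translates at a fixed velocity in its body frame and only its turning rate can be commanded [3,4]. If the direction of this velocity is not exactly known, proportional feedback can settle at a wrong turning rate, and the vehicle drifts out of formation.

Zhang, Ling and Sarlette [1] remove this drift with an adapted integral action, which amounts to a washout filter [5]. They prove local stability with small gains for misalignments in $(-\pi/2,\pi/2)$. A global convergence analysis of such a modified integral term, based on averaging, followed in [2]. These results concern a particular design. They do not tell whether $\pi/2$ is a limit of that design or of the problem, nor how much convergence speed must be traded for robustness.

We answer these questions, at the level of local exponential stability, for all finite-dimensional linear time-invariant integral controllers fed by the body-frame position relative to the circle center.

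- We characterize the compact sets of velocities that one controller can tolerate. At known speed, any misalignment bound $\alpha<\pi$ is handled by adding a notch filter to the controller of [1]. The full circle of directions cannot be handled.
- For known speed, we show that the optimal worst-case decay rate is $\frac{\omega_0}{2}\cot\frac\alpha2$. No controller of the class reaches this value, and explicit controllers of a fixed order approach it.
- For speed known up to a factor $\kappa$, we find the optimal rate as $\kappa\to\infty$, up to constants depending on $\alpha$. Its exponent jumps from $1/4$ to $1$ exactly at $\alpha=\pi/2$.

The closest methods are those for optimal gain and phase margins, due to Tannenbaum [6] and Khargonekar and Tannenbaum [7]. See [8] for low-order controllers and [9] for the link with decay rates. From this theory we borrow the idea of opening a slit with a square root and then using analytic interpolation. There, the uncertainty is a scalar multiplying the loop. Here both the velocity $v\in\mathbb C$ and its conjugate enter the loop, and one must follow an unordered pair of roots. This is the setting of the symmetrized bidisc of Agler and Young [10], although we need no result from that theory.

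Section 2 reduces the design problem to one about polynomials. Section 3 treats stabilizability, including an obstruction for nonlinear controllers with a single measurement. Section 4 treats decay rates.

## 2 Linear integral steering control

The vehicle has position $p\in\mathbb R^2$, orientation matrix $Q$, and dynamics
$$\tfrac{d}{dt}Q=\omega\,Q\,Q_{\pi/2},\qquad \tfrac{d}{dt}p=Qv .$$
Here $Q_{\pi/2}$ is the rotation by $\pi/2$, $\omega$ is the input, and $v$ is constant and unknown. The goal is to turn at rate $\omega_0>0$ around the center $c_r$ of a reference circle, with free radius and phase. The measurements of [1] provide $y=Q^T(p-c_r)$.

We identify $\mathbb R^2$ with $\mathbb C$ and write $v=v_1+iv_2$. We choose the time unit such that $\omega_0=1$, so all rates below must be multiplied by $\omega_0$ in the original units. With $u=\omega-1$,
$$\tfrac{d}{dt}y=v-i(1+u)y ,\tag{1}$$
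and the target is $y=-iv$, $u=0$. The controller of [1] is $u=\frac{k_Ps}{s+k_I}\operatorname{Re}y$.

**Definition 1:** *A linear integral controller of order $n$ is a real system*
$$\tfrac{d}{dt}\xi=F\xi+Gy,\qquad u=H\xi+Jy,\qquad \xi\in\mathbb R^n,\ y\in\mathbb R^2,$$
*which has, for every constant $y$, an equilibrium with $u=0$. It tolerates a nonempty compact set $\Omega\subset\mathbb C$ if the closed-loop Jacobian at the target is Hurwitz for all $v\in\Omega$. Its rate is the largest $\sigma$ such that all these Jacobians have their spectrum in $\operatorname{Re}s\le-\sigma$. The supremum of the rates over all such controllers, of all orders, is denoted $\sigma^*(\Omega)$.*

By linearity, the equilibrium condition is forced as soon as the target must be an equilibrium for two independent velocities. Our main examples, after a choice of length unit, are
$$\Omega_{\alpha,\kappa}=\{\rho e^{i\phi}:\ 1\le\rho\le\kappa,\ |\phi|\le\alpha\},\qquad \Omega_\alpha=\Omega_{\alpha,1}.$$
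We write $f^*(s)=\overline{f(\bar s)}$ and $\mathbb C_+=\{\operatorname{Re}s\ge0\}$.

**Lemma 1:** *The closed-loop characteristic polynomials $P_v$ of a linear integral controller of order $n$ satisfy:*

- *(P1) $P_v$ is real and monic of degree $n+2$, with coefficients affine in $(v_1,v_2)$;*
- *(P2) $P_v(i)=\beta\bar v$ for a constant $\beta\in\mathbb C$;*
- *(P3) $P_v(0)$ does not depend on $v$.*

*Conversely, every family with these properties and $P_v(0)\ne0$ comes from such a controller.*

*Proof:* With $e=y+iv$, the linearization of (1) is $\frac{d}{dt}e=-ie-vu$. Any real linear controller can be written $d(s)u=\nu(s)e+\nu^*(s)\bar e$, where $d=\det(sI-F)$ and $\nu$ is a complex polynomial of degree at most $n$. Closing the loop gives
$$P_v=(s^2+1)\,d+v\,(s-i)\,\nu+\bar v\,(s+i)\,\nu^* .\tag{2}$$
This yields (P1) and (P2). The equilibrium condition says that $G=-F\Pi$ and $J=-H\Pi$ for some matrix $\Pi$. The transfer function is then $-sH(sI-F)^{-1}\Pi$, so $\nu(0)=0$, which gives (P3).

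Conversely, write $P_v=A+vB+\bar vB^*$ with $A$ real and monic and $\deg B\le n+1$. Then (P2) and (P3) give $A(i)=B(i)=B(0)=0$. Hence (2) holds with $\nu(0)=0$ and $d(0)\neq0$. The observer canonical form realizes this controller with $n$ states, with $F$ invertible and zero static gain. $\square$

An arc contains three non-collinear points. For $\Omega_\alpha$ with $\alpha>0$, it therefore suffices to check (P1)–(P3) on the arc.

## 3 Unknown velocity, 1: what can be tolerated

### 3.1 A topological criterion

At low gain, only frequencies close to $\pm i$ matter, and the vehicle behaves like the complex integrator $v/\lambda$. The following lemma makes this precise.

**Lemma 2:** *Let $\Omega$ be compact. Let $N$ be rational and bounded on $\mathbb C_+$, with $\lambda+vN(\lambda)\ne0$ for all $\lambda\in\mathbb C_+$ and $v\in\Omega$. Let $C_\varepsilon$ be real rational functions, bounded on $\mathbb C_+$ uniformly in $\varepsilon>0$, with $C_\varepsilon(0)=0$. Assume that $C_\varepsilon(-i+\varepsilon\lambda)\to N(\lambda)$ as $\varepsilon\to0$, uniformly on bounded subsets of $\mathbb C_+$. Then $u=2\varepsilon C_\varepsilon(s)\operatorname{Re}y$ tolerates $\Omega$ for all small $\varepsilon$.*

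*Proof:* A minimal realization is stable and has zero static gain, so it satisfies Definition 1. By (2), a root $s\in\mathbb C_+$ of $P_v$ solves
$$s^2+1+\varepsilon C_\varepsilon(s)\,[v(s-i)+\bar v(s+i)]=0 .$$
It thus lies within $O(\varepsilon)$ of $\pm i$. Up to conjugation, $s=-i+\varepsilon\lambda$ with $\lambda\in\mathbb C_+$ bounded. Dividing by $\varepsilon(s-i)$ gives $\lambda+vC_\varepsilon(s)=O(\varepsilon)$. If such roots existed for a sequence $\varepsilon\to0$, a limit point of $(\lambda,v)$ would satisfy $\lambda+vN(\lambda)=0$. $\square$

**Proposition 1:** *A nonempty compact set $\Omega$ is tolerated by some linear integral controller if and only if $0$ belongs to the unbounded component of $\mathbb C\setminus\Omega$. The controller can then be taken stable and driven by $\operatorname{Re}y$ alone.*

*Proof:* Suppose that $\Omega$ is tolerated, and let $s_j(v)$ be the roots of $P_v$. Each $i-s_j(v)$ has positive real part, so
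$$\textstyle\sum_j\operatorname{Log}(i-s_j(v))\ \text{ is a continuous logarithm of }P_v(i).\tag{3}$$
By (P2), $0\notin\Omega$ and $v$ has a continuous logarithm $L$ on $\Omega$. We conclude by Borsuk's classical separation argument. Extend $L$ continuously to the plane, and suppose that $0$ lies in a bounded component $V$ of $\mathbb C\setminus\Omega$. The map equal to $e^{L(v)}$ on $V$ and to $v$ elsewhere is continuous and nowhere zero. Yet it has winding number one on large circles, which is impossible.

For the converse, join $0$ to $\infty$ by a simple polygonal arc avoiding $\Omega$. Take a thin simply connected neighborhood of this arc in the Riemann sphere, still avoiding $\Omega$. Let $\psi$ map the unit disc conformally onto it, normalized so that $\psi(-r)=0$ and $\psi(r)=\infty$ for some $r\in(0,1)$. Put
$$z=\frac{\lambda-1}{\lambda+1},\qquad N_0=-\frac{\lambda}{\psi(rz)} .$$
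The simple zeros at $z=-1$ cancel, and so do the simple poles at $z=1$. Hence $N_0$ is holomorphic and nonzero on $|z|<1/r$. The function
$$\frac{\lambda+vN_0}{\lambda+1}=\frac{N_0\,(v-\psi(rz))}{\lambda+1}$$
equals $1$ at $z=1$ and has no zero on the compact set $\{|z|\le1\}\times\Omega$. The left-hand side remains zero-free when $N_0$ is replaced by a Taylor polynomial $N$ in $z$ of high enough degree. This $N$ satisfies the assumptions of Lemma 2.

Finally, $\chi(s)=is(s-i)/(s+1)^2$ has $\chi(-i)=1$ and $\chi(0)=\chi^*(-i)=0$. Lemma 2 thus applies with
$$C_\varepsilon(s)=\chi(s)\,N\!\left(\tfrac{s+i}{\varepsilon}\right)+\chi^*(s)\,N^*\!\left(\tfrac{s-i}{\varepsilon}\right).\qquad\square$$

### 3.2 Example: notch filter

**Proposition 2:** *Let $0<\alpha<\pi$ and $0<k<\min(1,\cot^2\frac\alpha2)$. For all small $\varepsilon>0$, the third-order controller*
$$u=\frac{2\varepsilon s}{s+\varepsilon}\cdot\frac{s^2+2k\varepsilon s+1}{s^2+2\varepsilon s+1}\,\operatorname{Re}y$$
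*tolerates $\Omega_\alpha$. Any linear integral controller tolerating $\Omega_\alpha$ has order at least $2$ if $\alpha\ge\pi/2$, and at least $3$ if $\alpha\ge3\pi/4$.*

*Proof:* Both $s/(s+\varepsilon)$ and the notch have modulus at most $1$ on $\mathbb C_+$. The limit in Lemma 2 is $N=(\lambda+k)/(\lambda+1)$, so we must check that $\lambda^2+(1+v)\lambda+kv$ is Hurwitz on $\Omega_\alpha$. It is Hurwitz at $v=1$. For a root $\lambda=it$, the imaginary part of the equation gives $t=-k\tan\frac\phi2$, and the real part then gives $k\tan^2\frac\phi2=1$. Hence no root reaches the imaginary axis for $|\phi|\le\alpha$.

Order $0$ means $u=0$. For order $1$ we have $P_v=(s^2+1)(s+d_0)+s(as+b)$, with $a,b$ real-linear in $v$. The Routh–Hurwitz criterion requires positive coefficients and $(d_0+a)(1+b)>d_0$. Multiplying these inequalities for $v=\pm i$ gives $(d_0^2-a^2)(1-b^2)>d_0^2$, with both factors positive. This is impossible.

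For order $2$ we can write
$$P_v=(s^2+1)(s^2+d_1s+d_0)+s\,[\ell(s^2+1)+a(s^2-1)+2bs],$$
with $\ell,a,b$ real-linear in $v$. By (P2), $-2(b+ia)=\beta\bar v$, and stability requires $\beta\ne0$. So $(a,b)$ runs through an arc of angle $2\alpha$ centered at the origin. The Routh–Hurwitz criterion requires positive coefficients and
$$2b>\frac{(t-1)(t-d_0)}{t},\qquad t=\frac{d_1+\ell-a}{d_1+\ell+a}.$$
This fails on the quadrant $\{a\ge0,\,b\le0\}$ if $d_0\ge1$, and on $\{a\le0,\,b\le0\}$ if $d_0\le1$. A closed arc of angle at least $3\pi/2$ meets both quadrants. $\square$

### 3.3 Nonlinear controllers with one measurement

The full circle of directions also defeats nonlinear processing of the signal $\operatorname{Re}y$ used in [1], provided the operating point varies continuously.

**Proposition 3:** *Consider (1) with a scalar measurement $m=S(y)$ and a controller $\frac{d}{dt}\xi=f(\xi,m)$, $u=h(\xi,m)$, where $\xi\in\mathbb R^n$ and $S,f,h$ are $C^1$. Assume that for each $|v|=1$ there is an equilibrium $(-iv,\xi_v)$ with Hurwitz Jacobian, and that $\xi_v$ is continuous in $v$. Then $\nabla S$ is nonzero on the unit circle and has winding number one there. In particular, $S$ cannot be linear.*

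*Proof:* Let $Z$ be the set of operating points $z_v=(\xi_v,S(-iv))$. On $Z$ we have $f=0$ and $h=0$. Moreover $\partial_\xi(f,h)$ is injective there, since a kernel vector would make the closed-loop Jacobian singular. Thus $(\xi,m)\mapsto(f,h,m)$ is injective near each point of $Z$, and the coordinate $m$ is locally injective on $Z$.

Any two points of the path-connected set $Z$ are joined by a simple arc, along which $m$ must be strictly monotone. So $m$ is injective on the compact set $Z$, which is therefore homeomorphic to an interval or a point.

Let $\eta_z(s)/\det(sI-\partial_\xi f)$ be the transfer function of the controller linearized at $z$. Let $g_v=\nabla S(-iv)\in\mathbb C$. Formula (2) applies with $\nu=\eta_{z_v}\bar g_v/2$, and gives
$$P_v(i)=i\,\bar v\,g_v\,\eta_{z_v}(i).$$
All factors are nonzero. As $v$ goes around the circle, $P_v(i)$ has winding number zero by (3). So does $\eta_{z_v}(i)$, because $Z$ is contractible. Hence $g_v$ has winding number one. $\square$

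*Nota Bene:* The range $S=|y|$ has the required winding number. The law $u=\frac{k_Ps}{s+k_I}|y|$ gives $P_v=(s^2+1)(s+k_I)+k_P|v|s$, which is Hurwitz for all $v\ne0$ and $k_P,k_I>0$. Range feedback is a known tool for circling a target [11]. It shows that linearity in $y$ cannot be dropped from Proposition 1.

## 4 Unknown velocity, 2: optimal decay rates

### 4.1 Misalignment at known speed

**Proposition 4:** *For $0<\alpha<\pi$,*
$$\sigma^*(\Omega_\alpha)=\tfrac12\cot\tfrac\alpha2 .$$
*No linear integral controller attains this rate. Controllers of order $22$ come arbitrarily close to it.*

*Proof:* Put $\gamma=\alpha/2$, $c=\cos\gamma$ and $T=\tan\gamma$. For $v=e^{i\phi}\in\Omega_\alpha$ define
$$a=\frac{\sin\frac{\alpha+\phi}{2}}{\sin\alpha}\ge0,\qquad b=\frac{\sin\frac{\alpha-\phi}2}{\sin\alpha}\ge0 .$$
The ratio $b/a$ takes all values in $[0,\infty]$. From $ae^{-i\gamma}+be^{i\gamma}=e^{-i\phi/2}$ we get
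$$1=(b+ae^{i\alpha})(b+ae^{-i\alpha}),\qquad \bar v=e^{i\alpha}(b+ae^{-i\alpha})^2 .\tag{4}$$
On the arc, the affine functions of $(v_1,v_2)$ are exactly the quadratic forms in $(a,b)$.

*Step 1: the bound.* Consider a controller with rate $\sigma>0$. For $\operatorname{Re}s>-\sigma$, factor the quadratic form $P_v(s)$ as
$$P_v(s)=P_{e^{-i\alpha}}(s)\,\big(b+a\,r_1(s)\big)\big(b+a\,r_2(s)\big).$$
Since $P_v(s)\neq0$ on the whole arc, neither $r_1$ nor $r_2$ lies in $(-\infty,0]$. With principal square roots, set
$$f=\frac{2}{\sqrt{r_1}+\sqrt{r_2}} .$$
The $r_j$ are the roots of a monic quadratic with coefficients holomorphic in $s$. The residue formula for $\sqrt{r_1}+\sqrt{r_2}$ shows that $f$ is holomorphic, even where they collide. Also $\operatorname{Re}f>0$, and $f$ is real for real $s$.

Compare (4) with (P1)–(P3). At $s=0$, and in the limit $s\to+\infty$, we have $\{r_1,r_2\}=\{e^{\pm i\alpha}\}$. At $s=i$ we have $r_1=r_2=e^{-i\alpha}$. View $f$ as a function of $\zeta=1+xs$, where $x=1/\sigma$. It is positive real on $\operatorname{Re}\zeta>0$, with
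$$f(1)=f(+\infty)=1/c,\qquad f(1+ix)=e^{i\gamma}.\tag{5}$$

By the Herglotz–Cauer representation [12], every positive real function has the form
$$f(\zeta)=\mu_\infty\zeta+\int_{[0,\infty)}k_t(\zeta)\,d\mu(t),\qquad k_t(\zeta)=\frac{\zeta}{\zeta^2+t^2},$$
where $\mu_\infty\ge0$ and $\mu$ is a positive measure with $\int(1+t^2)^{-1}d\mu<\infty$. Consider the real-linear functional
$$\mathcal L(f)=\big(1+\tfrac{x^2}2\big)\operatorname{Re}f(1+ix)-\tfrac x2\operatorname{Im}f(1+ix)-f(1).$$
It vanishes on the function $\zeta$. With $\Delta=(1-x^2+t^2)^2+4x^2$, we have
$$k_t(1+ix)=\frac{1+x^2+t^2+ix\,(t^2-1-x^2)}{\Delta},$$
and therefore
$$\mathcal L(k_t)=\frac{t^2+(1+x^2)^2}{\Delta}-\frac1{1+t^2}=\frac{t^2x^2(4+x^2)}{(1+t^2)\,\Delta}.$$
Thus $\mathcal L(f)>0$ unless $f$ is a combination of $\zeta$ and $1/\zeta$, which its limit at $+\infty$ excludes. Inserting (5),
$$0<\mathcal L(f)=\tfrac c2\,(x-2T)(x+T).$$
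Hence $x>2T$, that is, $\sigma<\frac12\cot\gamma$.

*Step 2: an extremal family.* Now fix $x=2T$, so that $4+x^2=4/c^2$. With $\zeta=1+xs$, define
$$D=3\zeta^2+1+x^2,\qquad U=\frac{4\zeta}{c},\qquad W=\big(\zeta^2-(1+ix)^2\big)\big(\zeta^2-(1-ix)^2\big),$$
$$q_v(s)=b^2D^4+2ab\,D^2(U^2-W)+a^2(U^2+W)^2 .$$
This is a real polynomial of degree at most $8$, affine in $(v_1,v_2)$.

At $s=0$ we have $D=4/c^2$, $U=cD$ and $W=D^2\sin^2\gamma$. By (4), $q_v(0)=(4/c^2)^4$. At $s=i$ we have $W=0$ and $D=2\zeta(2+ix)=e^{i\gamma}U$. By (4), $q_v(i)=D^4e^{-i\alpha}\bar v$. So (P2) and (P3) hold.

We claim that all roots of $q_v$ lie on the line $\operatorname{Re}s=-1/x$. By Hurwitz's theorem on limits of zero-free functions, it suffices to treat $a,b>0$. We have $q_v=E_+E_-$ with
$$E_\pm=aW+(\sqrt a\,U\pm i\sqrt b\,D)^2 .$$
Substituting $\zeta=it$ turns $E_\pm$ into the real polynomials $aW-h_\pm^2$ in $t$, where for real $t$
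$$W=|t^2+(1+ix)^2|^2>0,\qquad h_\pm=\frac{4\sqrt a\,t}{c}\pm\sqrt b\,(1+x^2-3t^2).$$
Let $t_0=\sqrt{(1+x^2)/3}$. At both $t_0$ and $-t_0$,
$$E_\pm=a\left(\tfrac49-\tfrac43\right)(1+x^2)(4+x^2)<0 .$$
The quadratic $h_\pm$ has opposite signs at these two points. It thus has one zero between them and one outside, and $E_\pm>0$ at both zeros. So $E_\pm$ has at least three distinct real zeros in $t$. Its degree is at most four, hence all its zeros are real. This proves the claim.

*Step 3: making the controller proper.* The leading coefficient of $q_v$ depends on $v$, so (P1) fails. We repair this by composing with
$$g_M(s)=\frac{s\,[M^3-3M+(3M^2-1)s]}{(s+M)^3},$$
which satisfies $g_M(0)=g_M(\infty)=0$ and $g_M(i)=i$.

Fix $0<\sigma<\sigma'<1/x$. Uniformly on $\operatorname{Re}s\ge-\sigma$, we have $g_M(s)=Mg(s/M)+O(1/M)$, where $g(z)=z(1+3z)/(1+z)^3$. Since $g''$ is bounded on $\operatorname{Re}z\ge-\frac12$, Taylor's formula gives, uniformly in $t\in\mathbb R$,
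$$\operatorname{Re}g_M(-\sigma+iMt)=\frac{8Mt^4}{(1+t^2)^3}-\sigma\operatorname{Re}g'(it)+O(1/M).$$
Because $g'(0)=1$ and $g'(\infty)=0$, we have $\sigma\operatorname{Re}g'(it)<\sigma'$ when $|t|$ is small or large. On the remaining compact range, the first term tends uniformly to $+\infty$ with $M$. So for large $M$ we have $\operatorname{Re}g_M>-1/x$ on the line $\operatorname{Re}s=-\sigma$. By the minimum principle, the same holds on $\operatorname{Re}s\ge-\sigma$.

The polynomials
$$P_v(s)=(s+M)^{24}\,q_v(g_M(s))\,/\,q_v(0)$$
therefore have no root in $\operatorname{Re}s\ge-\sigma$. They satisfy (P1)–(P3) with degree $24$. By Lemma 1 they come from a controller of order $22$, whose rate exceeds $\sigma$. $\square$

*Remark:* At $\alpha=\pi/2$, no tuning of the controller of [1] is exponentially stabilizing on the whole arc, by Proposition 2. Yet every rate below $\omega_0/2$ is achievable there.

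### 4.2 Misalignment with magnitude bias

The angle $\pi/2$ plays no special role in Proposition 4. It becomes a threshold for all linear integral controllers when the speed is uncertain as well.

**Proposition 5:** *Let $\kappa>1$. If $0\le\alpha<\pi/2$, then*
$$\frac{(\cos\alpha)^{1/4}}{4(1+\tan\alpha)}\;\kappa^{-1/4}\ \le\ \sigma^*(\Omega_{\alpha,\kappa})\ \le\ \frac1{\sqrt{2(\sqrt\kappa-1)}} .\tag{6}$$
*If $\pi/2\le\alpha<\pi$, then*
$$\frac{\sin^2\alpha}{704\,\kappa}\ \le\ \sigma^*(\Omega_{\alpha,\kappa})\ \le\ \frac{2\kappa}{\kappa^2-1}.\tag{7}$$
*The rates on the left are guaranteed by controllers of order $4$ and $6$, respectively.*

*Proof:* For the two upper bounds, take a controller with rate $\sigma>0$ and write $P_v=A+v_1B_1+v_2B_2$. We work on the half-plane $\operatorname{Re}s>-\sigma$.

*Upper bound in (6).* No convex combination of $A+B_1$ and $A+\kappa B_1$ vanishes, so their ratio avoids $(-\infty,0]$. As in [6], the function
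$$w=\sqrt{(A+\kappa B_1)/(A+B_1)}$$
is holomorphic with positive real part. By (P2) and (P3), $w(\pm i)=\sqrt\kappa$ and $w(0)=1$. The function $(\sqrt\kappa-w)/(\sqrt\kappa+w)$ is bounded by $1$ and vanishes at $\pm i$. By the Schwarz lemma it is dominated by the product of the two Blaschke factors $(s\mp i)/(s+2\sigma\mp i)$. At $s=0$ this gives
$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le\frac1{1+4\sigma^2},$$
which is the stated bound.

*Upper bound in (7).* Now $\pm i\rho\in\Omega_{\alpha,\kappa}$ for $1\le\rho\le\kappa$, so $A^2-\rho^2B_2^2$ does not vanish. It is affine in $\rho^2$, hence
$$w=\sqrt{(A^2-\kappa^2B_2^2)/(A^2-B_2^2)}$$
is holomorphic with positive real part. By (P2), $w(i)=\kappa$. For real $s>-\sigma$ the monic polynomials $A\pm\rho B_2$ are positive, so $0<w(s)\le1$.

For the hyperbolic metric $|ds|/(\operatorname{Re}s+\sigma)$, the distance from $i$ to the real axis is $\operatorname{arsinh}(1/\sigma)$. The Schwarz–Pick lemma then gives $\log\kappa\le\operatorname{arsinh}(1/\sigma)$, which is the stated bound.

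For the two constructions we use, with $0<\theta\le\frac14$, the substitution
$$Y(s)=\frac{s^2+2\theta s+1}{2\theta}=Y_1+\frac{(s+\theta)^2}{2\theta},\qquad Y_1=\frac{1-\theta^2}{2\theta}>\frac1{4\theta}.$$
It satisfies $Y(i)=i$ and $Y(0)=1/(2\theta)$. Moreover,
$$Y(s)\in(-\infty,Y_1]\ \Longrightarrow\ \operatorname{Re}s=-\theta .\tag{8}$$

*Lower bound in (6).* Put $\tau=1+\tan\alpha$, $k=8\tau^4/\cos\alpha$ and $\theta=(32k\kappa)^{-1/4}\le1/(4\tau)$. Let
$$\Phi_v(Y)=Y(Y^2+1)-k\,(v_1Y+v_2)(1-2\theta Y).$$
The family $P_v=(2\theta)^3\,\Phi_v(Y(s))$ satisfies (P1)–(P3) with degree $6$. On $\Omega_{\alpha,\kappa}$ we have $v_1\tau\pm v_2\ge v_1\ge\cos\alpha$. Also $Y_1>\tau\geq 1$ and $1-2\theta Y_1=\theta^2$. It follows that
$$\Phi_v(-\tau)\ge8\tau^4-\tau^3-\tau>0,\qquad \Phi_v(\tau)\le\tau^3+\tau-4\tau^4<0,$$
$$\Phi_v(Y_1)\ge Y_1\,(Y_1^2-2k\kappa\theta^2)>0 .$$
So the monic cubic $\Phi_v$ has three real roots below $Y_1$. By (8) and Lemma 1, we obtain a controller of order $4$ with rate $\theta$, which is the left-hand side of (6).

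*Lower bound in (7).* Put $k=8/\sin^2\alpha$ and $\theta=1/(8k\kappa)$. Let
$$\Phi_v(Y)=Y^2+1-k\,(v_1-v_2Y).$$
Its discriminant $k^2v_2^2+4(kv_1-1)$ is positive for all $v=\rho e^{i\phi}\in\Omega_{\alpha,\kappa}$. Indeed, if $|\phi|\le\pi/3$ then $kv_1\ge4$. Otherwise $\sin^2\phi\ge\frac34\sin^2\alpha$, so $k^2v_2^2\ge6k\rho^2>4k\rho+4$.

Both roots are thus real. They satisfy $|Y|\le2k\kappa=1/(4\theta)$, since for larger $|Y|$ the term $Y^2$ dominates the others. By (8), each root $r$ of the monic quartic $q_v(s)=(2\theta)^2\Phi_v(Y(s))$ has $\operatorname{Re}r=-\theta$ and $|r|^2=1-2\theta Y(r)\le\frac32$.

The family $q_v$ satisfies (P1) and (P2). To obtain (P3), set
$$P_v(s)=(s/2)^4\,q_v(2s+1/s).$$
This polynomial is monic of degree $8$, with $P_v(i)=q_v(i)/16$ and $P_v(0)=1/16$. If $s$ is one of its roots, then $r=2s+1/s$ is a root of $q_v$. From $|r|<2$ we get $|s|>\frac13$. From $-\theta=(2+|s|^{-2})\operatorname{Re}s$ we then get
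$$\operatorname{Re}s\le-\frac{\theta}{11}=-\frac{\sin^2\alpha}{704\,\kappa}.$$
Lemma 1 provides the controller, of order $6$. $\square$

## 5 Concluding remarks

For linear integral steering at known speed, the misalignment bound $\pi/2$ of [1] comes from using a single controller state. With three states every bound below $\pi$ can be tolerated, and $\pi$ itself is excluded by a winding number. The optimal rate $\frac{\omega_0}2\cot\frac\alpha2$ quantifies the approach to this obstruction. The angle $\pi/2$ remains a threshold in another sense: once the vehicle may move in two opposite directions, the optimal rate for a large speed ratio $\kappa$ falls from order $\kappa^{-1/4}$ to order $\kappa^{-1}$.

All these results are local. They do not estimate basins of attraction or transients, and the nearly optimal controllers of Proposition 4 rely on fast dynamics. Two questions remain open here. One is whether a linear controller can be globally stabilizing for some $\alpha>\pi/2$. The other is whether the rate of Proposition 4 can be approached using $\operatorname{Re}y$ alone.
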